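# Attaining the Optimal Competitive Ratio in Finite Games of Prediction with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic learner who merges the advice of $n$ experts wants his loss to stay below $cL^*+A$, where $L^*$ is the loss of the best expert. Vovk found all bounds of this kind with $A=a\ln n$. We study the limiting ratio $c(1)$ at the end of his separation curve, in games with finitely many outcomes and predictions and with finite losses. This ratio is attained for every $n$, and the least additive term is either $O(\ln n)$ or exponential in $n$. For rational losses and $c(1)>1$ we find the base of the exponential in two cases. It is 2 for every game in general position, whatever the size of the game, and it is an explicit integer for every game with two outcomes. In the first case, as $c$ decreases to $c(1)$, the bound of the Aggregating Algorithm stays optimal up to a constant factor until $c-c(1)$ reaches $2^{-n+o(n)}$, and no further. We also solve Vovk's open problem about the other end of the curve, $c=\infty$, for compact prediction spaces and continuous losses.

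## 1. MAIN RESULT

A learner, $n$ experts, and nature interact in trials $t=1,2,\dots$. Trial $t$ has four steps.

1. Every expert $i$ announces a prediction $\gamma_t(i)\in\Gamma$.
2. Having seen these, the learner announces $\gamma_t\in\Gamma$.
3. Nature announces an outcome $\omega_t\in\Omega$.
4. Expert $i$ loses $\lambda(\omega_t,\gamma_t(i))$ and the learner loses $\lambda(\omega_t,\gamma_t)$.

The cumulative losses after $t$ trials are $L_t(i)$ and $L_t$. Following Vovk [14], we call $(\Omega,\Gamma,\lambda)$ the *local game*. Everywhere except in Section 7 it is *finite*: the sets $\Omega$ and $\Gamma$ are finite and $0\le\lambda<\infty$. Put $K:=|\Gamma|$. To exclude trivialities, we assume that the loss vectors $\lambda(\cdot,\gamma)$ are distinct and nonzero.

The *global game* is played between the learner L and the environment E, who controls both the experts and nature. Information is perfect and strategies are deterministic. Player L wins if

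$$L_t\le cL_t(i)+A\qquad\text{for all } t\ge0 \text{ and all } i. \tag{1}$$

Let $A(c,n)$ be the infimum of the $A$ for which L has a winning strategy, and put

$$a^*(c):=\sup_{n\ge2}\frac{A(c,n)}{\ln n}.$$

The function $a^*$ is known. For $0<\beta<1$ let $c(\beta)$ be the least $c$ such that

$$\forall P\ \exists\delta\in\Gamma\ \forall\omega:\quad \lambda(\omega,\delta)\le c\log_\beta\sum_\gamma\beta^{\lambda(\omega,\gamma)}P(\gamma), \tag{2}$$

where $P$ ranges over the probability distributions on $\Gamma$. Put $a(\beta):=c(\beta)/\ln(1/\beta)$. The Aggregating Algorithm [13] ensures (1) with $c=c(\beta)$ and $A=a(\beta)\ln n$. By Theorem 1 of [14], the *separation curve* $(c(\beta),a(\beta))$ bounds the set of pairs $(c,a)$ that are achievable for all $n$.

As $\beta\to1$, the ratio $c(\beta)$ decreases to a limit $c(1)$, while $a(\beta)\to\infty$ and the guarantee becomes empty. Section 8 of [14] asks in how strict a sense the bound is optimal, and whether the learner can do better once $n$ is given. We will see that he can always reach $c(1)$, and we will find what this costs.

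For $c\ge 0$ define the vectors $r_{\delta\omega}\in\mathbb R^\Gamma$ by

$$r_{\delta\omega}(\gamma):=\lambda(\omega,\delta)-c\lambda(\omega,\gamma).$$

Consider the condition

$$\forall P\ \exists\delta\ \forall\omega:\quad P\cdot r_{\delta\omega}\le-\varepsilon\,P\cdot|r_{\delta\omega}|, \tag{3}$$

where the absolute value is taken coordinatewise. We call $c$ *feasible* if (3) holds with $\varepsilon=0$, and *strictly feasible* if it holds with some $\varepsilon>0$.

The letters $C$ and $\kappa$ denote positive constants, which may change from line to line. They depend only on the local game (and, in Theorem 1, on $c$). The sign $\asymp$ means equality up to such factors.

**Theorem 1.** *Let the local game be finite.*

*(a) If $c$ is strictly feasible, then $A(c,n)/\ln n\to a^*(c)<\infty$.*

*(b) If $c$ is feasible but not strictly feasible, there is $b>1$ such that $b^n\le A(c,n)\le CK^n$ for all large $n$.*

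*(c) If $c$ is not feasible, then $A(c,n)=\infty$ for $n\ge K$.*

*The feasible numbers are those $c\ge c(1)$, and all $c>c(1)$ are strictly feasible. In particular, $A(c(1),n)<\infty$ for every $n$.*

Thus no finite game has an additive term of order $\ln^2n$, or $n$, or $2^{\sqrt n}$.

Two more definitions are needed to identify the base of the exponential. Write $\lambda(\omega,P):=\sum_\gamma\lambda(\omega,\gamma)P(\gamma)$. A distribution $P$ is *least favourable* if for every $\delta$ there is $\omega$ with

$$\lambda(\omega,\delta)>0\quad\text{and}\quad\lambda(\omega,\delta)\ge c(1)\lambda(\omega,P).$$

Such distributions exist (Section 3). The game is *in general position* if, for every $j\ge1$, the loss vectors of any $j+1$ predictions, restricted to any $j$ outcomes, are affinely independent. This excludes only finitely many hypersurfaces in the space of loss tables.

**Theorem 2.** *Let the local game be finite, with rational losses and $c(1)>1$. Suppose that either*

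*(i) the game is in general position and $m:=2$, or*

*(ii) $|\Omega|=2$ and $m$ is the largest size of the support of a least favourable distribution.*

*Then, for all large $n$,*

$$\kappa\,m^n\le A(c(1),n)\le C\,m^n n^2\ln n.$$

The next theorem locates the passage from logarithmic to exponential behaviour. It also concerns the bounds $c(1)L^*+O(\sqrt{L^*\ln n}+\ln n)$ proposed in [14, Section 8]. Let $R(k,n)$ be the infimum of the $R$ for which L can ensure that $L_t\le c(1)L_t(i)+R$ whenever $L_t(i)\le k$.

**Theorem 3.** *Under the assumptions of Theorem 2, case (i), there is $\varepsilon_0>0$ such that the following hold for all large $n$, with $c=c(1)+\varepsilon$.*

*(a) If $2^{\sqrt n-n}\le\varepsilon\le\varepsilon_0$, then $A(c,n)\asymp a^*(c)\ln n\asymp(\ln n)/\varepsilon$. If $0<\varepsilon\le n^{-3}2^{-n}$, then $A(c,n)\le (C/n)\,a^*(c)\ln n$.*

*(b) If $\ln n\le k\le4^{n-\sqrt n}$, then $R(k,n)\asymp\sqrt{k\ln n}$. If $k\ge4^n$, then $\kappa2^n\le R(k,n)\le C2^nn^2\ln n$.*

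Section 3 studies the local game. Sections 4 and 5 give strategies for L, and Section 6 gives strategies for E. Section 7, which can be read separately, treats $c=\infty$.

## 2. EXAMPLES

**Example 1** (Classification). Let $\Omega=\Gamma$, $K\ge2$, and let a wrong prediction cost 1 and a right one 0. Predicting the most probable label shows that $c=2$ is feasible. The uniform distribution on two labels shows that no smaller $c$ is.

Here $A(2,n)\asymp2^n$. The upper bound follows from Lemma 6 below, since each $r_{\delta\omega}$ takes two values. The lower bound follows from Theorem 2, since a strategy for $K$ labels yields one for two labels. The case $K=2$ is a known balancing game (see Section 8).

**Example 2** (Absolute loss on a grid). Let $K\ge2$, $\Gamma=\{0,\dots,K-1\}$, $\Omega=\{0,K-1\}$, and $\lambda=|\omega-\gamma|$. Put $c=K/(K-1)$ and let $P$ have mean $\bar\gamma$. The two inequalities $P\cdot r_{\delta\omega}\le0$ say that

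$$c\bar\gamma-1\le\delta\le c\bar\gamma,$$

so $c$ is feasible. When $\bar\gamma=(K-1)/K$, no smaller ratio is possible. Hence $c(1)=K/(K-1)$, and some least favourable distribution has full support. Theorems 1 and 2 give $A(c(1),n)\asymp K^n$, so the upper bound in Theorem 1 is sharp.

**Example 3** (Square loss on a grid). Keep these $\Gamma$ and $\Omega$, and let $\lambda=(\omega-\gamma)^2$. The uniform distribution on $\{0,1\}$ shows that $c(1)>1$. No two predictions have the same loss on an outcome, and no three loss vectors are collinear. The game is therefore in general position, and $A(c(1),n)=2^{n+O(\ln n)}$ for every $K\ge 2$.

**Example 4.** Take three outcomes and the loss vectors $(2,8,2)$, $(8,2,2)$, $(3,3,3)$. Always making the third prediction gives $A(3/2,n)=0$. The uniform distribution on the first two predictions shows that $c(1)=3/2$. So $c(1)$ can be strictly feasible even when it exceeds 1.

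Finiteness of the game matters. For the absolute loss with $\Gamma=[0,1]$ we have $c(1)=1$, but the regret against two experts is unbounded [5].

## 3. THE CONSTANT $c(1)$

The *regret vector* $x_t\in\mathbb R^n$ has coordinates $x_t(i):=L_t-cL_t(i)$. The advice in a trial is a map $f:\{1,\dots,n\}\to\Gamma$. If L predicts $\delta$ and the outcome is $\omega$, the regret vector changes by $r_{\delta\omega}\circ f$. For a probability vector $w$ on the experts, let $w_f$ be its image under $f$, so that

$$w\cdot(r\circ f)=w_f\cdot r.$$

Put $\rho:=1+\max|r_{\delta\omega}(\gamma)|$. Inequalities between vectors are coordinatewise, $\mathbf 1$ is the all-ones vector, and $e_j$ are the coordinate vectors.

A *selection* is a map $\nu:\Gamma\to\Omega$ with $\lambda(\nu(\delta),\delta)>0$ for all $\delta$. To each selection we attach the linear program

$$\text{maximize }\sum_\gamma y(\gamma)\quad\text{subject to}\quad y\ge0,\quad \lambda(\nu(\delta),y)\le\lambda(\nu(\delta),\delta)\ \ \forall\delta. \tag{4}$$

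Let $c_*$ be the largest of the values of these programs.

**Lemma 1.** *A number $c$ is feasible if and only if $c\ge c_*$. Moreover, $0<c_*\le K$.*

*Proof.* Suppose $c$ is not feasible. Then there are $P$ and a selection $\nu$ with $\lambda(\nu(\delta),\delta)>c\lambda(\nu(\delta),P)$ for all $\delta$. So $y=c'P$ satisfies the constraints of (4) for some $c'>c$.

Conversely, if $c'P$ satisfies the constraints and $c'>c$, the same strict inequalities hold, because the right-hand sides in (4) are positive.

Finally, $0$ is not feasible, and choosing $\delta$ with $P(\delta)\ge1/K$ shows that $K$ is feasible. ∎

**Lemma 2.** *If (3) holds with $0<\varepsilon\le1$, then $A(c,n)\le(\rho/\varepsilon)\ln n$. Every $c>c_*$ satisfies (3) with $\varepsilon=(c-c_*)/(2c)$. Also, $c_*=c(1)$.*

*Proof.* Let $a\ge\rho/\varepsilon$. Since $e^s\le1+s+s^2$ for $|s|\le1$, the prediction supplied by (3) satisfies

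$$P\cdot e^{r_{\delta\omega}/a}\le1+\frac{P\cdot r_{\delta\omega}}a+\frac{\rho\,P\cdot|r_{\delta\omega}|}{a^2}\le1. \tag{5}$$

Let L apply this to $P=w_f$, where $w(i)$ is proportional to $e^{x(i)/a}$. Then $\sum_ie^{x(i)/a}$ never exceeds its initial value $n$. This proves the first assertion.

Now let $c>c_*$. Given $P$, choose $\delta$ with $\lambda(\omega,\delta)\le c_*\lambda(\omega,P)$ for all $\omega$. Then

$$P\cdot r_{\delta\omega}\le-(c-c_*)\lambda(\omega,P),\qquad P\cdot|r_{\delta\omega}|\le2c\lambda(\omega,P),$$

which proves the second assertion.

The bound $P\cdot e^{r_{\delta\omega}/a}\le1$ in (5) is the inequality of (2) with $\beta=e^{-c/a}$. Hence $c(1)\le c$ for every $c>c_*$. On the other hand, every $c(\beta)$ is feasible by Jensen's inequality, so $c(1)\ge c_*$. ∎

**Lemma 3.** *Parts (a) and (c) of Theorem 1 hold.*

*Proof.* Since E can duplicate experts, $A(c,n)$ is nondecreasing in $n$. We also have

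$$A(c,nn')\ge A(c,n)+A(c,n').$$

To see this, index the experts by pairs $(i,j)$ and fix a strategy for L. Using advice that depends only on $i$, E can make the regret for some $i$ nearly $A(c,n)$ or more. Continuing with advice that depends only on $j$, he can add nearly $A(c,n')$ or more for some $j$.

It follows that $A(c,n)\ge\lfloor\ln n/\ln n_0\rfloor A(c,n_0)$ for all $n_0\ge2$. Together with Lemma 2, this gives (a).

For (c), take a distribution $P$ that witnesses infeasibility, and let one expert predict each $\gamma$ throughout. In every trial E can raise the $P$-average of the regrets by at least a fixed positive amount. ∎

For the rest of this section $c=c(1)$. The set $\mathcal C$ of least favourable distributions is the union of the polytopes

$$\mathcal C_\nu:=\{y/c : y\text{ is optimal in (4)}\}$$

over the selections $\nu$ whose program has value $c$.

Suppose $c>1$ and $P\in\mathcal C$. It is immediate from the definition of $\mathcal C$ that

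$$\text{no }\delta\text{ satisfies }\lambda(\omega,\delta)\le\lambda(\omega,P)\text{ for all }\omega. \tag{6}$$

In particular, $P$ is not a point mass.

**Lemma 4.** *Under the assumptions of Theorem 2, each $\mathcal C_\nu$ has a finite set $F_\nu\subseteq\mathbb Z^\Gamma$ with the following properties:*

- *every $\phi\in F_\nu$ takes at most $m$ values;*
- *$P\cdot\phi=0$ for all $P\in\mathcal C_\nu$ and $\phi\in F_\nu$;*
- *every $r_{\delta\omega}$ lies in the span of $F_\nu\cup\{\mathbf 1\}$.*

*In case (ii), writing $\Omega=\{0,1\}$, there are also $q_0,q_1>0$ such that*

$$q_0\lambda(0,\gamma)+q_1\lambda(1,\gamma)=1 \tag{7}$$

*on the support of every $P\in\mathcal C_\nu$.*

*Proof.* It suffices to find rational vectors, since they can be rescaled.

*Case (i).* Suppose that the optimal face of (4) contains an edge, with direction $d\neq0$. Let $B$ be the support of a point inside this edge. Then $d$ is supported in $B$ and $\sum_\gamma d(\gamma)=0$, so $|B|\ge2$. The tight loss constraints, restricted to $B$, have rank $|B|-1$. Hence $\lambda(\omega,d)=0$ for $|B|-1$ different outcomes, contrary to general position.

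So $\mathcal C_\nu$ is a single point $P^*$. It is rational, since (4) has rational data. Take the vectors $e_\gamma-P^*(\gamma)\mathbf 1$, $\gamma\in\Gamma$.

*Case (ii).* In (4), keep only the strongest constraint for each outcome. Let $q_0,q_1\ge0$ be optimal dual variables, with the value 0 for an absent constraint. Complementary slackness gives (7).

If $q_1=0$, then $\lambda(0,\cdot)$ is constant on the support of $P$, and the element of the support with the least $\lambda(1,\cdot)$ violates (6). So $q_1>0$, and likewise $q_0>0$. Both constraints are therefore tight, and $\lambda(0,P)$ has one rational value $p$ throughout $\mathcal C_\nu$.

Let $B$ be the union of the supports of the $P\in\mathcal C_\nu$. By convexity it is the support of one of them, so $2\le|B|\le m$. Take the vectors $e_\gamma$ for $\gamma\notin B$. Add one more vector, equal to $\lambda(0,\cdot)-p$ on $B$ and extended outside $B$ by one of its values. The spanning property follows from (7). ∎

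The next lemma says that L has an advantage proportional to the size of these linear forms. Put $F:=\{\mathbf 1\}\cup\bigcup_\nu F_\nu$.

**Lemma 5.** *Under the assumptions of Theorem 2, there is $C_1\ge1$ with the following property. For every $P$ there is $\delta$ such that, whenever $\lambda(\omega,\delta)>0$, we can write $r_{\delta\omega}=\sum_{\phi\in J}\alpha_\phi\phi$ with $J\subseteq F$ and*

$$\sum_{\phi\in J}|\alpha_\phi|\le C_1,\qquad \max_{\phi\in J}|P\cdot\phi|\le-C_1\,P\cdot r_{\delta\omega}.$$

*(A maximum over the empty set is 0.)*

*Proof.* The function

$$g(P):=\min_\delta\ \max_{\omega:\,\lambda(\omega,\delta)>0}P\cdot r_{\delta\omega}$$

is continuous, piecewise linear, and nonpositive, and its zero set is $\mathcal C$. Triangulate the simplex so that $g$ is linear on each cell. Write $P$ as a convex combination of the vertices of its cell, and let $s$ be the total weight of the vertices where $g<0$. Then $g(P)\le-\kappa s$, and the $\ell_1$-distance from $P$ to $\mathcal C$ is at most $2s$. Hence

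$$g(P)\le-\kappa\operatorname{dist}(P,\mathcal C).$$

Let $\delta$ attain the minimum in $g(P)$, let $\lambda(\omega,\delta)>0$, and put $r:=r_{\delta\omega}$. Let $\mathcal C_\nu$ be nearest to $P$. For $\phi\in F_\nu$,

$$|P\cdot\phi|\le C\operatorname{dist}(P,\mathcal C)\le-C\,P\cdot r.$$

Use an expansion $r=\alpha_0\mathbf 1+\sum_{\phi\in F_\nu}\alpha_\phi\phi$, fixed in advance for each of the finitely many pairs $(r,\nu)$. Multiplying it by $P$ gives $|\alpha_0|\le-C\,P\cdot r$. If $\alpha_0\ne0$, it follows that $P\cdot\mathbf 1=1\le-C\,P\cdot r$. So we can let $J$ consist of the vectors with nonzero coefficients. ∎

## 4. STRATEGY FOR THE LEARNER

Let $V\subseteq\mathbb R^n$ be the set of all vectors $r_{\delta\omega}\circ f$. Since $|V|\le|\Omega|K^{n+1}$, the following lemma gives the upper bound in Theorem 1(b).

**Lemma 6.** *If $c$ is feasible, then $A(c,n)\le\rho|V|$.*

*Proof.* The learner keeps coefficients $\tau:V\to[0,1]$, initially zero, such that the current regret vector satisfies

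$$x\le\sum_{v\in V}\tau(v)v. \tag{8}$$

Before each trial he simplifies them. Suppose that some convex combination $\sum_v\mu(v)v$ of vectors in the support of $\tau$ is $\le0$. He then replaces $\tau$ by $\tau-s\mu$, with the largest $s$ that keeps the coefficients nonnegative. This preserves (8) and shrinks the support. He repeats this until no such combination remains.

By the minimax theorem there is now a probability vector $w$ with $w\cdot v>0$ for all $v$ in the support of $\tau$. On receiving the advice $f$, he predicts a $\delta$ such that $w_f\cdot r_{\delta\omega}\le0$ for all $\omega$.

The resulting increment $v$ has $w\cdot v\le0$, so $\tau(v)=0$. Setting $\tau(v):=1$ restores (8). The lemma follows from (8) and $\tau\le 1$. ∎

## 5. A CYCLING THEOREM

We now prove the upper bound in Theorem 2. The strategy of Section 4 has one coefficient for each possible increment, and in general position there are about $K^n$ increments. We will use only about $m^n$ coefficients. The potential that controls them can increase in individual trials, and the main work is to show that these increases cannot accumulate.

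Let $c=c(1)$ and $n\ge2$. Let $U\subseteq\mathbb Z^n$ consist of $e_1,\dots,e_n$ and all vectors $\phi\circ f$ with $\phi\in F$. Its size $N$ is at most $Cm^n$, and its entries are bounded by $C$. By Cramer's rule there is a number $\chi\geq1$, with $\ln\chi=O(n\ln n)$, that has the following property.

> (∗) If $z$ lies in the span of $U'\subseteq U$, then $z$ is a linear combination of $U'$ in which the absolute values of the coefficients sum to at most $\chi\|z\|_\infty$.

For $\tau\in\mathbb R^U$ put

$$z(\tau):=\sum_{u\in U}\tau(u)u,\qquad\Psi(\tau):=\sum_{u\in U}\cosh\tau(u).$$

The learner makes no update after a trial in which his loss is zero. Such a trial cannot increase any regret, and we omit these trials from the numbering. He keeps $\tau_t\in\mathbb R^U$ and $w_t\in[0,\infty)^n$, both initially zero, such that

$$\sinh\tau_t(u)=w_t\cdot u\qquad\text{for all }u\in U. \tag{9}$$

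Write $z_t:=z(\tau_t)$ and $\Psi_t:=\Psi(\tau_t)$.

In trial $t$ he normalizes $w_{t-1}$, takes its image $P$ under the advice, and predicts as in Lemma 5. If $w_{t-1}=0$, he uses any $P$. In either case the increment $v_t$ of the regret vector equals $z(\alpha_t)$, where $\alpha_t$ is supported on some $J_t\subseteq U$ and

$$\|\alpha_t\|_1\le C_1,\qquad d_t:=\max_{u\in J_t}|w_{t-1}\cdot u|\le-C_1\,w_{t-1}\cdot v_t. \tag{10}$$

Put $\theta:=1/(2C_1^3)$ and $\tilde\tau_t:=\tau_{t-1}+\theta\alpha_t$. He chooses $\tau_t$ to minimize $\Psi(\tau)$ subject to $z(\tau)\ge z(\tilde\tau_t)$, and takes for $w_t$ the vector of Lagrange multipliers. The optimality conditions give (9) and

$$z_t=z_{t-1}+\theta v_t+\sigma_t,\qquad\sigma_t\ge0,\qquad w_t\cdot\sigma_t=0. \tag{11}$$

In particular, $x_t\le z_t/\theta$.

For $|h|\le1$ we have $\cosh(s+h)\le\cosh s+h\sinh s+h^2\cosh s$. Also, $\cosh s\le1+|\sinh s|$. So (9) and (10) give

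$$\Psi_t\le\Psi(\tilde\tau_t)\le\Psi_{t-1}-\frac{\theta d_t}{C_1}+\theta^2C_1^2(1+d_t)\le\Psi_{t-1}+1-\frac{\theta d_t}{2C_1}. \tag{12}$$

We will compare coefficient vectors by means of

$$\Delta(p,q):=\cosh p-\cosh q-(p-q)\sinh q\ \ge0.$$

By (9), for every $\tau$,

$$\sum_u\Delta(\tau(u),\tau_t(u))=\Psi(\tau)-\Psi_t+w_t\cdot(z_t-z(\tau)). \tag{13}$$

We also have

$$\cosh q\le e^3\cosh p+\Delta(p,q). \tag{14}$$

This is clear if $|q|\le|p|+3$. Otherwise $\Delta(p,q)\ge3\sinh|q|-\cosh q\ge\cosh q$.

**Lemma 7.** *In every play, $\ln\Psi_t\le Cn^2\ln n$ for all $t$.*

*Proof.* It suffices to consider a time $T$ such that $\Psi_s\le\Psi_T$ for all $s\le T$. Put $\Lambda:=\ln(2\Psi_T)\ge1$. For $s\le T$ we have $|\tau_s(u)|\le\Lambda$, and so $\|z_s\|_\infty\le CN\Lambda$.

We go backwards from $T$. Let $J_s'$ be $J_s$ together with those $e_i$ for which $\sigma_s(i)>0$. Define

$$E_s:=\operatorname{span}\bigcup_{s<t\le T}J'_t,\qquad D_s:=1+\max_{u\in U\cap E_s}|w_T\cdot u|,\qquad G_s:=w_T\cdot(z_T-z_s).$$

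By (11), $z_T-z_s\in E_s$. Hence (∗) gives

$$G_s\le C\chi N\Lambda D_s. \tag{15}$$

Apply (13) with $t=T$ and $\tau=\tau_s$. We obtain

$$0\le\Psi_T-\Psi_s\le G_s,\qquad\Delta(\tau_s(u),\tau_T(u))\le G_s\quad\text{for all }u. \tag{16}$$

Let $1\le s\le T$. We claim that

$$|w_T\cdot u|\le C(1+G_s)\qquad\text{for all }u\in J'_s. \tag{17}$$

First let $u\in J_s$. By (16), $\Psi_{s-1}-\Psi_s\le G_s$, so (12) gives $d_s\le C(1+G_s)$. Therefore

$$\cosh\tilde\tau_s(u)\le e(1+d_s)\le C(1+G_s).$$

Next apply (13) with $t=s$ and $\tau=\tilde\tau_s$. The last term vanishes by (11). Using (12) and (16), we get

$$\Delta(\tilde\tau_s(u),\tau_s(u))\le\Psi(\tilde\tau_s)-\Psi_s\le1+G_s.$$

By (14), $\cosh\tau_s(u)\le C(1+G_s)$.

The last bound also holds when $u=e_i$ and $\sigma_s(i)>0$. Indeed, then $w_s(i)=0$ by (11), and $\tau_s(u)=0$ by (9).

For all $u\in J'_s$, (14) and (16) now give $\cosh\tau_T(u)\le C(1+G_s)$. By (9), this proves (17).

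The space $E_{s-1}$ is spanned by $U\cap E_s$ and $J'_s$. So (∗), (15), and (17) give

$$D_{s-1}\le C\chi^2N\Lambda D_s.$$

But $D_{s-1}=D_s$ unless $E_{s-1}$ is larger than $E_s$, and this happens at most $n$ times. Since $D_T=1$ and $\Psi_0=N$, we obtain from (15) and (16)

$$\tfrac12e^\Lambda=\Psi_T\le N+G_0\le(C\chi^2N\Lambda)^{n+1}.$$

Thus $\Lambda\le Cn^2\ln n+(n+1)\ln\Lambda$, which implies $\Lambda\le Cn^2\ln n$. ∎

By Lemma 7, every coefficient $\tau_t(u)$ is $O(n^2\ln n)$. Hence

$$x_t(i)\le\|z_t\|_\infty/\theta\le Cm^nn^2\ln n,$$

which is the upper bound in Theorem 2.

## 6. STRATEGY FOR THE ENVIRONMENT

Player E would like to present L with a least favourable distribution in every trial. Splitting $n$ comparable weights greedily gives an accuracy of only about $1/n$. We obtain exponential accuracy by setting aside experts whose weights are fixed powers of 2.

Let $Q$ be a distribution on $\Gamma$, let $B$ be a nonempty subset of its support, and fix $\gamma_0\in B$. Put $\mu:=\min_{\gamma\in B}Q(\gamma)$. A *team* for $(Q,B)$ consists of the following experts:

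- $M$ *runners*;
- for each $\gamma\in B\setminus\{\gamma_0\}$, a *ruler* of $\ell$ experts with fixed weights $\mu2^{-1},\dots,\mu2^{-\ell}$;
- for each $\gamma$ in the support of $Q$, an *anchor*, who always predicts $\gamma$ and has the fixed weight $Q(\gamma)-\mu$ if $\gamma\in B$, and $Q(\gamma)$ otherwise.

The fixed weights $w_j$ sum to at most $1-\mu$. For a parameter $a\ge1$, the *potential* of the team is

$$\Phi:=\mu a\ln\Big(\frac1M\sum_{\text{runners }i}e^{x(i)/a}\Big)+\sum_{\text{others }j}w_jx(j).$$

It starts at 0 and changes by at most $\rho$ in a trial. If all regrets are at most $A$, where $A\ge0$, then $\Phi\le A$.

**Lemma 8.** *Let $\mathcal R$ be a set of vectors $r_{\delta\omega}$. Suppose that each $r\in\mathcal R$ has $Q\cdot r\ge0$, and that either $Q\cdot r>0$ or $r$ is not constant on $B$. Then there is $\kappa_1\in(0,1]$, independent of $M$, $\ell$, $a$, and $A$, with the following property.*

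*Suppose that $1\le a\le\kappa_12^\ell$, that all regrets are at most $A$ (where $A\geq0$), and that*

$$\Phi\ge A-\mu a\ln\frac M{2K}. \tag{18}$$

*Then E can choose the team's predictions in the support of $Q$ so that every $r\in\mathcal R$ increases $\Phi$ by at least $\kappa_1/a$.*

*Proof.* Give the runners probabilities proportional to $e^{x(i)/a}$. If one of these exceeded $1/(2K)$, we would have $\sum e^{x(i)/a}<2Ke^{A/a}$, contrary to (18).

So the runners can be split greedily into groups, indexed by $\gamma\in B$, with probabilities $p(\gamma)\ge1/(2K)$. Group $\gamma$ predicts $\gamma$.

In ruler $\gamma$, choose a subset whose weight is $\mu(1-p(\gamma))$ rounded down to a multiple of $\mu2^{-\ell}$. This subset predicts $\gamma$, and the rest of the ruler predicts $\gamma_0$.

Let $\tilde Q(\gamma)$ be the total weight on $\gamma$, counting $\mu p(\gamma)$ for the runners. Then

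$$\|\tilde Q-Q\|_1=\mu(|B|-1)2^{-\ell}\le2^{-\ell}.$$

The vector $r$ changes $\Phi$ by $\tilde Q\cdot r+\mu a\,\psi(1/a)$, where

$$\psi(s):=\ln\sum_{\gamma\in B}p(\gamma)e^{s(r(\gamma)-p\cdot r)}.$$

We have $\psi(0)=\psi'(0)=0$. For $0\le s\le1$, the number $\psi''(s)$ is the variance of $r$ under a distribution that gives every point of $B$ probability at least $e^{-2\rho}/(2K)$. So the change in $\Phi$ is at least

$$Q\cdot r+\frac{\mu e^{-2\rho}}{8Ka}\Big(\max_Br-\min_Br\Big)^2-\rho2^{-\ell}.$$

The first two terms add up to at least $\kappa/a$, and the last has absolute value at most $\rho\kappa_1/a$. It remains to take $\kappa_1$ small. ∎

### The lower bound in Theorem 1(b)

Suppose that $c$ is not strictly feasible. For each $j$ there is a distribution $P_j$ such that every $\delta$ has an outcome $\omega$ with

$$P_j\cdot r_{\delta\omega}>-\frac1j\,P_j\cdot|r_{\delta\omega}|. \tag{19}$$

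Pass to a subsequence along which this outcome depends only on $\delta$, and call the resulting vector $r_\delta$. We may also assume that the $P_j$ have a common support, on which all ratios $P_j(\gamma)/P_j(\gamma')$ converge in $[0,\infty]$.

The support then splits into classes $B_1,\dots,B_d$. Probabilities within a class are comparable, and each class is negligible compared with the preceding one. The conditional distributions $P_j(\cdot\mid B_l)$ converge to a distribution $Q_l$ with support $B_l$.

Since (19) is strict, $r_\delta$ does not vanish on the whole support. The *level* of $\delta$ is the first $l$ for which $r_\delta$ is not identically zero on $B_l$. For this $l$, dividing (19) by $P_j(B_l)$ and passing to the limit gives $Q_l\cdot r_\delta\ge0$. If $r_\delta$ is constant on $B_l$, the constant must be positive. Hence Lemma 8 applies to $(Q_l,B_l)$ and the vectors $r_\delta$ of level $l$.

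Player E forms one team for each level, with $M=6K$ and $\ell=\lfloor n/K\rfloor-7K$. This uses at most $n$ experts. He answers each prediction $\delta$ with the outcome that defines $r_\delta$. Let $\mu$ and $\kappa_1$ be the smallest of the teams' constants.

Suppose that L ensures (1) with some $A\ge1$. Define recursively

$$H_l:=A+\rho\sum_{j<l}N_j,\qquad a_l:=H_l/\mu,\qquad N_l:=a_lH_l/\kappa_1.$$

Team $l$ uses the parameter $a_l$. Since $H_{l+1}\le CH_l^2$, all $a_l$ are at most $(CA)^{2^K}$. Assume, for a contradiction, that $(CA)^{2^K}\le\kappa_12^\ell$.

Let $t_l$ count the trials so far in which L's prediction had level $l$. We show by induction on time that E can maintain

$$\Phi_l\ge\frac{\kappa_1t_l}{a_l}-\rho\sum_{j<l}t_j\qquad\text{for all }l. \tag{20}$$

Suppose (20) holds. Since $\Phi_l\le A$, induction on $l$ gives $t_l\le N_l$. Then (20) gives $\Phi_l\ge A-H_l$, which implies (18). So every team can predict as in Lemma 8.

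A prediction of level $l$ leaves the earlier potentials unchanged, raises $\Phi_l$ by at least $\kappa_1/a_l$, and lowers each later potential by at most $\rho$. Thus (20) persists.

It follows that $t_l\le N_l$ at all times, which is impossible in an infinite play. Hence $(CA)^{2^K}>\kappa_12^\ell$, so $A$ is exponentially large in $n$. This completes the proof of Theorem 1. ∎

*Remark.* Parts (a)–(c) of Theorem 1 were proved using only the finiteness of the family $(r_{\delta\omega})$. They therefore also hold for a deterministic learner who sees only a signal $s(\omega,\delta)$ in place of $\omega$. It suffices to replace $r_{\delta\omega}$ by its coordinatewise maximum over the outcomes that give the same signal, since for each expert E may choose the worst outcomes consistent with the signals.

### Games in general position

Let $c=c(1)>1$, and let $Q$ be least favourable, with selection $\nu$. By (6) we can choose a two-element subset $B$ of its support. General position, with $j=1$, makes each $r_{\delta\nu(\delta)}$ nonconstant on $B$. So E needs only one team with one ruler, and at most $M+\ell+K$ experts.

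Suppose L keeps all regrets at most $A$ for $T$ trials. Then, for $1\le a\le\kappa_12^\ell$,

$$A\ge\min\Big(\mu a\ln\frac M{2K},\ \frac{\kappa_1T}a\Big). \tag{21}$$

Indeed, if $A$ is below the first expression, then (18) holds whenever $\Phi\ge0$. So E can raise $\Phi$ by $\kappa_1/a$ in each of the $T$ trials.

Take $M=6K$, $\ell=n-7K$, and $a=\kappa_12^\ell$. Then (21) gives

$$A\ge\kappa\min(2^n,\ T2^{-n}). \tag{22}$$

This proves the lower bound in Theorem 2, case (i).

Take instead $M=\lceil\sqrt n\rceil$ and $\ell=n-M-K$. Then, for some $\kappa_2>0$ and all large $n$,

$$A\ge\kappa_2\min(a\ln n,\ T/a)\qquad\text{whenever }1\le a\le\kappa_22^{n-\sqrt n}. \tag{23}$$

*Proof of Theorem 3.* Put $\bar\lambda:=\max\lambda$. Lemma 2 gives

$$A(c(1)+\varepsilon,n)\le C(\ln n)/\varepsilon\qquad(0<\varepsilon\le1). \tag{24}$$

(a) Suppose L ensures (1) with the ratio $c(1)+\varepsilon$ and the additive term $A$. During the first $T$ trials, his regrets at the ratio $c(1)$ are at most $A+\varepsilon\bar\lambda T$.

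Let $\varepsilon_0:=\min(1,\kappa_2,\kappa_2/(4\bar\lambda))$. For $2^{\sqrt n-n}\le\varepsilon\le\varepsilon_0$, apply (23) with $a=\varepsilon_0/\varepsilon$ and $T=\lceil a^2\ln n\rceil$. This gives

$$A\ge(\kappa_2-2\varepsilon_0\bar\lambda)\,a\ln n\ge\kappa(\ln n)/\varepsilon.$$

Letting $n\to\infty$ and using (24), we see that $a^*(c(1)+\varepsilon)\asymp1/\varepsilon$ for all $0<\varepsilon\le\varepsilon_0$. This proves the first assertion. The second follows from Theorem 2, because $A(c,n)\le A(c(1),n)$.

(b) No expert loses more than $k$ during the first $T=\lfloor k/\bar\lambda\rfloor$ trials. The lower bounds therefore follow from (23), with $a=\sqrt{k/\ln n}$, and from (22).

By (24), $R(k,n)\le\varepsilon k+C(\ln n)/\varepsilon$, and $\varepsilon=\sqrt{(\ln n)/k}$ gives the first upper bound. The second follows from $R(k,n)\le A(c(1),n)$. ∎

### Games with two outcomes

It remains to prove the lower bound in Theorem 2, case (ii). Let $P$ be least favourable, with selection $\nu$ and with support $B$ of size $m$. Put $r_\delta:=r_{\delta\nu(\delta)}$ and $\phi:=\lambda(0,\cdot)-\lambda(0,P)$. By (7), the function $\phi$ is injective on $B$, and on $B$ we have

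$$r_\delta=P\cdot r_\delta+\alpha_\delta\phi,\qquad\text{where } P\cdot r_\delta\ge0\text{ and }\alpha_\delta\ne0. \tag{25}$$

Choose $\gamma^+,\gamma^-\in B$ with $\phi(\gamma^+)>0>\phi(\gamma^-)$. Consider the $m^{n-2}$ maps $f$ into $B$ with $f(1)=\gamma^+$ and $f(2)=\gamma^-$. For $0\le s\le1$ put

$$w(s):=(s,\ 1-s,\ \eta^3,\ \eta^4,\dots,\eta^n).$$

Each $f$ has a unique $s_f$ with $w(s_f)\cdot(\phi\circ f)=0$. If $\eta>0$ is a small enough constant, the numbers $s_f$ are distinct and lie in an interval $[\zeta,1-\zeta]$, where $\zeta>0$ does not depend on $n$.

Fix a strategy that ensures (1), and let $X$ be the set of regret vectors reachable against it. The function

$$h(s):=\sup_{x\in X}w(s)\cdot x$$

is convex, and $0\le h\le2A$. So its one-sided derivatives on $[\zeta,1-\zeta]$ are at most $2A/\zeta$ in absolute value.

Take $x\in X$ with $w(s_f)\cdot x\ge h(s_f)-\varepsilon$. From a position with this regret vector, let E give the advice $f$ and answer L's prediction $\delta$ with $\nu(\delta)$. By (25), the new vector $x'$ also satisfies $w(s_f)\cdot x'\ge h(s_f)-\varepsilon$.

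The lines $s\mapsto w(s)\cdot x$ and $s\mapsto w(s)\cdot x'$ both lie below $h$, and their slopes differ by

$$|\alpha_\delta|\,(\phi(\gamma^+)-\phi(\gamma^-))\ge\kappa.$$

Letting $\varepsilon\to0$, we see that the derivative of $h$ jumps by at least $\kappa$ at $s_f$. Adding these jumps gives $\kappa m^{n-2}\le4A/\zeta$. This completes the proof of Theorem 2. ∎

## 7. GAMES WITH INFINITE $c$

Now let $\Omega$ be arbitrary, let $\Gamma$ be compact, and let $\lambda(\omega,\cdot):\Gamma\to[0,\infty]$ be continuous for each $\omega$. In the game $\mathcal G(\infty,a)$ of [14], E chooses $n$, and L must keep $L_t\le a\ln n$ for as long as some expert has zero loss. Section 7 of [14] leaves open the problem of finding a formula for the infimum of the $a$ for which L wins.

Put $Z_\omega:=\{\gamma:\lambda(\omega,\gamma)=0\}$.

**Theorem 4.** *Let $0\le a<\infty$. Player L wins $\mathcal G(\infty,a)$ if and only if for every finitely supported $P$ there is $\delta$ such that*

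$$\lambda(\omega,\delta)\le a\ln\frac1{P(Z_\omega)}\qquad\text{whenever }P(Z_\omega)>0. \tag{26}$$

*Hence the infimum is*

$$\sup_P\ \inf_\delta\ \sup_{\omega:\,P(Z_\omega)>0}\ \frac{\lambda(\omega,\delta)}{\ln(1/P(Z_\omega))},$$

*with the conventions $0/0:=0$ and $\sup\emptyset:=0$.*

*Proof.* Let $n_t$ be the number of experts with zero loss after $t$ trials. If the condition holds, L applies it to the empirical distribution of these experts' predictions. As long as $n_t>0$, his loss in trial $t$ is at most $a\ln(n_{t-1}/n_t)$. These bounds add up to at most $a\ln n$.

Conversely, suppose that for some $P$ no $\delta$ satisfies (26). The open sets

$$\Big\{\delta:\ \lambda(\omega,\delta)>(a+\varepsilon)\Big(\ln\frac1{P(Z_\omega)}+2\varepsilon\Big)\Big\},\qquad\varepsilon>0,\quad P(Z_\omega)>0,$$

cover $\Gamma$. By compactness, a single $\varepsilon$ suffices.

Choose $n_*$ so that any $k\ge n_*$ experts can be divided among the support of $P$ with at least $e^{-\varepsilon}P(\gamma)k$ of them predicting each $\gamma$. While $n_{t-1}\ge n_*$, E divides the experts with zero loss in this way. He answers $\delta$ with an outcome whose open set contains $\delta$. Then $n_t\ge e^{-\varepsilon}P(Z_\omega)n_{t-1}>0$, and L loses at least

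$$(a+\varepsilon)\big(\ln(n_{t-1}/n_t)+\varepsilon\big).$$

If this goes on forever, L's loss is unbounded. Otherwise it stops with $0<n_t<n_*$ and $L_t\ge(a+\varepsilon)\ln(n/n_*)$, which exceeds $a\ln n$ when $n$ is large. ∎

## 8. CONNECTIONS WITH LITERATURE

Bounds of the form $cL^*+a\ln n$ go back to Littlestone and Warmuth [9] and Vovk [13]. Cesa-Bianchi et al. [6] observed that they can be improved for a given pool: with three experts and two labels, $2L^*+1$ is achievable. In the other direction, Watkins's theorem (see [15]) shows that no improvement is possible at $c=1$ in suitably regular mixable games. Filmus et al. [7] determined optimal binary mistake bounds for all pool sizes and loss budgets, up to lower-order terms. The effect studied here lies in such lower-order terms.

The closest earlier work concerns balancing games. With two labels and $c=2$, Example 1 amounts to a game in which E proposes a vector in $\{-1,1\}^n$ and L chooses its sign. Games of this type were studied by Spencer [11] and Bárány [1], and the one-sided version by Bárány and Lim [2]. I claim no novelty for the order $2^n$ in that special case. The sum of segments in Lemma 6, and the count of jumps at the end of Section 6, are descendants of their zonotope arguments. For a game in general position, the sum of segments gives only $K^n$. The base 2 requires the construction of Section 5.

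Feasibility is Blackwell's approachability condition [3] with pure actions for the learner. That such a condition can give bounded sums, when only finitely many increments are possible, is familiar from the perceptron cycling theorem [4, 10]. Related boundedness results are known for multidimensional energy games [8]. Lemma 6 should be seen as a relative of these results, and the induction on dimension in Lemma 7 is borrowed from the cycling theorem. The hyperbolic cosine potential comes from [11]. Using items of small weight to balance a split accurately is an idea from liar games [12]. The learner's strategy in Theorem 4 is close to the one in [14, Section 7].

To my knowledge, the following are new: the gap between logarithmic and exponential additive terms in all finite games, the bases in Theorem 2 beyond the balancing-game cases, the thresholds in Theorem 3, and the formula in Theorem 4.

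Several questions remain. We have not found the base for games with more than two outcomes that are not in general position, and we do not know whether $A(c(1),n)^{1/n}$ always converges. The bounds in Theorem 2 differ by a factor of order $n^2\ln n$. Rationality is used only for the upper bound, through (∗), and we do not know whether it is needed. Finally, Theorem 3 gives the range in which the term $b\sqrt{L^*\ln n}$ is necessary, but it does not determine the separation curve in the $(b,a)$-plane asked for in [14].
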